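# The Price of Field-by-Field Compression and of a Shared Prefix Code in Fixed-Width Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A table entry with $d$ independent fields can be compressed by concatenating one codeword per field. The encoding succeeds when the result fits in a memory word, and all entries that fit must be distinguishable. We ask how many bits must be added to a word of width $L$ before such a scheme succeeds as often as the best joint code of width $L$. We determine this overhead to first order for every fixed $d\ge2$, in the worst case over distributions and as $L\to\infty$. With a separate code for each field it is $(d-2+o(1))\log L$, with or without the prefix condition. With one prefix code shared by all fields it is $(d-1+o(1))\log L$. With one shared code that need not be prefix, it is again $(d-2+o(1))\log L$, and for two fields it is at most 12 bits. The main tool is a Kraft-type sufficient condition, with exponent $d/(d-1)$, for a code with nearly prescribed lengths in which every concatenation of $d$ codewords parses uniquely. For two Zipf fields with parameter $\mu>1$ on at least $2^L$ elements, the best shared prefix code fails $\Omega(L^{\mu-1})$ times as often as the best shared code.

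**Index Terms.** Data compression, fixed-width memories, Kraft inequality, prefix codes, unique decodability.

## I. Introduction

In classical source coding the prefix condition is free: by the Kraft–McMillan theorem [4], [5], every uniquely decodable code has the same lengths as some prefix code. The proof considers arbitrarily long sequences of codewords. Such sequences never occur in a *fixed-width memory*, where a word of $L$ bits holds one entry with a known number $d$ of fields.

Rottenstreich and Cassuto [1] studied this setup for $d=2$. Each field is replaced by a codeword, the codewords are concatenated, and the objective is the probability $P_{success}$ that the result fits. They give efficient design algorithms for two classes of schemes. The first has a prefix code followed by a padding-invariant code. The second saves dictionary space by using one code in both fields, and takes this code to be prefix so that the fields can be parsed.

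We first show by example that a shared code need not be prefix, and that requiring it has a cost. Let $L=4$, and let both fields have the distribution and the code of Table I.

**Table I.** A shared code that is not a prefix code.

| Element | $a$ | $b$ | $c$ | $d$ | $e$ | $f$ |
|---|---|---|---|---|---|---|
| Probability | 0.75 | 0.05 | 0.05 | 0.05 | 0.05 | 0.05 |
| Codeword | 1 | 000 | 001 | 010 | 011 | 110 |
| Stored word of $(a,\cdot)$ | 1100 | 1000 | 1001 | 1010 | 1011 | 1110 |
| Stored word of $(\cdot,a)$ | 1100 | 0001 | 0011 | 0101 | 0111 | 1101 |

The eleven entries that fit have distinct stored words, and $P_{success}=0.9375$. A check of the few possible length vectors shows that the best shared prefix code has lengths $(1,3,3,3,3)$ and reaches only $0.8625$.

A design of this kind thus makes three choices: to code field by field, to share the dictionary, and to use prefix codes. In this paper we ask what each choice costs in memory width. The benchmark is the joint code, which assigns the $2^L$ memory words to the $2^L$ most probable entries. Table II gives the answer.

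**Table II.** Worst-case number of extra bits needed to match the joint code, for fixed $d\ge 2$ and up to $o(\log L)$.

| | Prefix codes | Arbitrary codes |
|---|---|---|
| Separate codes | $(d-2)\log L$ | $(d-2)\log L$ |
| One shared code | $(d-1)\log L$ | $(d-2)\log L$ |

Field-by-field coding has bounded overhead for two fields and unbounded overhead for three or more. Sharing the dictionary is free to first order, and so is the prefix condition. Together they cost another $\log L$ bits.

*Paper organization.* Section II defines the overhead and states the main theorem. Section III proves the lower bounds. Section IV constructs the codes behind the bottom-right entry of Table II, and Section V proves the upper bounds. Section VI treats Zipf distributions, and Section VII concludes.

*Relevant prior work.* The success-probability problem was formulated in [2] and solved for the two classes above in [1]. For a given table, [3] finds per-column codes whose width is within an additive constant of the best such encoding. These works optimize within a class of schemes, whereas we compare the classes with the joint code.

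Kraft's inequality is known to fail when only one codeword is sent [6], and when the source forbids some sequences. For the latter case Dalai and Leonardi [7] give a necessary condition on the lengths. Here we need a sufficient condition.

Our proofs borrow several standard devices: synchronization markers [8], the shift-register structure of de Bruijn graphs [9], the Zyablov–Pinsker argument for random linear maps [10], the greedy construction of fix-free codes [11], and the use of strict convexity as in Behrend's construction [12].

## II. Model and Problem Formulation

### A. Definitions

Logarithms are binary. The number of fields $d\ge2$ is fixed, and implied constants may depend on it.

**Definition 1 (Entry Distribution).** An *entry distribution* consists of distributions $P_1,\dots,P_d$ on a finite set $S$ of any size. An *entry* is a member of $S^d$, drawn from the product distribution. We write $P^*(L)$ for the largest probability of a set of at most $2^L$ entries.

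**Definition 2 (Entry Coding Scheme).** A *code* is an injective map from a subset of $S$ to binary words. Given codes $\sigma_1,\dots,\sigma_d$ and a width $W$, an entry $(s_1,\dots,s_d)$ *fits* if all $\sigma_j(s_j)$ are defined and their total length is at most $W$. Its *stored word* is $\sigma_1(s_1)\cdots\sigma_d(s_d)$, padded on the right with zeros to $W$ bits. The codes form a *scheme of width $W$* if distinct entries that fit have distinct stored words. The probability that an entry fits is $P_{success}$.

We call a scheme *shared* if $\sigma_1=\dots=\sigma_d$. We call it *prefix* if $\sigma_1,\dots,\sigma_{d-1}$ are prefix codes and $\sigma_d$ is padding-invariant, meaning that its words remain distinct when trailing zeros are deleted. For $d=2$, the prefix schemes and the shared prefix schemes are the two classes of [1].

**Definition 3 (Overhead).** The *overhead* of a class of schemes at width $L$ is the least integer $R$ such that, for every entry distribution, some scheme in the class has width at most $L+R$ and $P_{success}\ge P^*(L)$. We denote it by $R_{\rm all}$, $R_{\rm pre}$, $R_{\rm sh}$ and $R_{\rm sh,pre}$ for all, prefix, shared, and shared prefix schemes, respectively.

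### B. Main result

**Theorem 1.** For fixed $d\ge2$ and $L\to\infty$,

$$
\begin{aligned}
R_{\rm all}(L),\ R_{\rm pre}(L)&=(d-2)\log L+O(\log\log L),\\
R_{\rm sh,pre}(L)&=(d-1)\log L+O(\log\log L),\\
R_{\rm sh}(L)&=(d-2)\log L+O\big((\log L)^{4/5}\big).
\end{aligned}
$$

The lower bounds hold even when $P_1=\dots=P_d$. For $d=2$ and every $L\ge 1$, $R_{\rm sh}(L)\le12$.

The theorem follows from Theorems 3, 9 and 10 below.

## III. Lower Bounds on the Overhead

### A. A hard distribution

We build a distribution that forces a scheme to fit a thin diagonal of entries. Since codeword lengths add, the scheme must then spend memory words on many entries off the diagonal as well.

Let $L$ be large, and put

$$g=\lceil d\log 2L\rceil,\qquad k=\lfloor L/(4dg)\rfloor,\qquad N=L-\lceil\log(dk+1)\rceil .$$

Note that $\log k=\log L-O(\log\log L)$.

**Construction 1.** Let $S$ be the disjoint union of groups $U_t,V_t$ for $1\le t\le k$, with

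$$|U_t|=2^{gt},\qquad |V_t|=2^{N-g(d-1)t}.$$

Put $\Lambda=d^2k^2$. An element of $U_t$ has *cost* $\Lambda\log|U_t|+t^2$, and an element of $V_t$ has cost $\Lambda\log|V_t|-(d-1)t^2$. In every field, the probability of an element is proportional to $\theta^{-\text{cost}}$, where $\theta=|S|^d+1$.

**Lemma 2.** For this distribution, a scheme with $P_{success}\ge P^*(L)$ fits every entry of $U_t^{d-1}\times V_t$, for every $t$.

*Proof.* Let $E$ be the set of entries of total cost at most $\Lambda N$. It contains every $U_t^{d-1}\times V_t$. We first show that $|E|\le2^L$.

Call a product of $d$ groups a *cell*. The quadratic terms in the cost of an entry sum to less than $\Lambda$ in absolute value, so no cell of size above $2^N$ meets $E$. A cell with two or more $V$-groups has size at least $2^{2N-2g(d-1)k}>2^N$. A cell with none has size at most $2^{dgk}\le2^{N-g}$.

A cell made of $V_t$ and $U_{t_1},\dots,U_{t_{d-1}}$ has size $2^{N+g\sum_j(t_j-t)}$. If this size equals $2^N$, the quadratic terms sum to $\sum_j(t_j-t)^2$, so the cell meets $E$ only if all $t_j=t$. Hence

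$$|E|\le dk\,2^N+(2k)^d2^{N-g}\le(dk+1)2^N\le2^L,$$

and $P^*(L)\ge\Pr(E)$.

Costs are integers, so by the choice of $\theta$ each entry of $E$ is more probable than the whole complement of $E$. A scheme that misses an entry of $E$ therefore has $P_{success}<\Pr(E)$. ∎

### B. The two lower bounds

**Theorem 3.** $R_{\rm all}(L)\ge(d-2)\log L-O(\log\log L)$ and $R_{\rm sh,pre}(L)\ge(d-1)\log L-O(\log\log L)$.

*Proof.* Take a scheme for Construction 1 with $P_{success}\ge P^*(L)$, and write its width as $N+Z$. For $j<d$, let $e_j(t)$ be the maximum length of $\sigma_j$ on $U_t$, minus $\log|U_t|$. Define $e_d(t)$ in the same way from $\sigma_d$ and $V_t$. These integers are nonnegative, since fewer than $2^\alpha$ words have length below $\alpha$. By Lemma 2,

$$e_1(t)+\dots+e_d(t)\le Z\qquad(1\le t\le k).\tag{1}$$

Suppose the scheme is shared and prefix. Kraft's inequality gives $\sum_t2^{-e_j(t)}\le1$ for every $j$. By convexity the average of each $e_j$ is at least $\log k$, so $Z\ge d\log k$. Since $N=L-\log k-O(1)$, the second bound follows.

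Now let the scheme be arbitrary. We may assume $Z\le d\log k$. Put $J=k/(4d(Z+1))$. Choose integers $s_1,\dots,s_{d-2}\in[0,J]$, and set

$$s_{d-1}=-(s_1+\dots+s_{d-2}),\qquad s_d=0.$$

Extend each $e_j$ by zero outside $[1,k]$. Shifting a nonnegative function supported on $[1,k]$ cannot increase its sum over $[1,k]$. So by (1), the average of $\sum_je_j(t+s_j)$ over $t\in[1,k]$ is at most $Z$.

By Markov's inequality this integer is at most $Z$ for at least $k/(Z+1)=4dJ$ values of $t$. At most $2dJ$ values of $t$ have some $t+s_j\notin[1,k]$. For each remaining value, the cell

$$U_{t+s_1}\times\dots\times U_{t+s_{d-1}}\times V_t$$

has exactly $2^N$ entries, and all of them fit.

Different choices of $(t,s_1,\dots,s_{d-2})$ give disjoint cells. Thus at least $J^{d-1}2^N$ entries fit. Their stored words are distinct, so $2^Z\ge J^{d-1}$. This gives $Z\ge(d-1)\log k-O(\log\log k)$, and the first bound follows. ∎

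## IV. A Kraft-Type Condition for $d$ Fields

### A. Observations on the problem

**Definition 4 ($d$-Decodable Set).** A set $C$ of binary words is *$d$-decodable* if concatenation is injective on $C^d$.

Kraft's condition asks that the densities of the codewords at the various lengths sum to at most 1. The next theorem allows us to raise each density to the power $d/(d-1)$, at the price of a small increase in length.

**Theorem 4.** Let $M\ge2$, and let $n_1,\dots,n_M$ be nonnegative integers with

$$\sum_{\ell=1}^M\big(n_\ell2^{-\ell}\big)^{d/(d-1)}\le1.\tag{2}$$

Then for some integer $0\le\Delta=O((\log M)^{4/5})$ there is a $d$-decodable set with $n_\ell$ words of length $\ell+\Delta$ for every $\ell$. All its words end in 1.

No larger exponent $p$ is possible with $\Delta=o(\log M)$. Indeed, $n_\ell=\lfloor2^\ell M^{-1/p}\rfloor$ would give a Kraft sum of $M^{1-1/p-o(1)}$, while Karush's counting argument [5] bounds that sum by $(d(M+\Delta))^{1/d}$.

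**The main idea.** A word of length $t$ contains a marker of about $\log t$ bits. The marker can sit in about $t$ places, so it is almost free. It splits the word into a left arm and a right arm, and it is followed by a label of linear checks on the two arm lengths.

The distance between consecutive markers reveals the sum of a right arm and the next left arm. Along the entry, the checks then act as a shift register with $d$ cells, and $d-1$ checks per word recover $d$ symbols of information about each length.

Two refinements handle arbitrary $n_\ell$. We hash the lengths, so that a length with a high density of words needs few checks. We also recover the lengths one block of digits at a time, because a short word can afford only a short marker, which is recognizable only once its position is roughly known.

### B. The construction

We may assume that $M$ is large, by appending zeros to the sequence $n_\ell$. Put

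$$r=\lceil(\log2M)^{1/5}\rceil,\qquad \nu=r^3,\qquad\tau=2r^2 .$$

Choose a prime $q$ with $2^r<q<2^{r+1}$, and let $B=q^\nu$. Then $B^r>2M$ and $\log B=O(r^4)$.

Let $\Delta=cr^4$, where $c$ is a large integer depending only on $d$. The implied constants in this section do not depend on $c$. Since $M$ is large, $\Delta\le M$ and $q>d$.

For $t\in T=\{\Delta+1,\dots,\Delta+M\}$ put

$$\delta_t=n_{t-\Delta}2^{-(t-\Delta)},\qquad w_t=\frac12\Big(\delta_t^{d/(d-1)}+\frac1{t(t+1)}\Big).$$

By (2), $\sum_tw_t\le1$. The *scale* of $t$, and of a word of length $t$, is the integer $s\in[1,r]$ with $B^{s-1}\le t<B^s$. For $0\le x<B^r$, let $x[b]\in\mathbb F_q^\nu$ be the $b$-th *block* of base-$q$ digits of $x$, those in positions $(b-1)\nu,\dots,b\nu-1$.

Let $t\in T$ have scale $s$. For $0\le b\le s$, let $\omega_b(t)$ be the sum of $w_{t'}$ over all $t'\in T$ with $\lfloor t'/B^b\rfloor=\lfloor t/B^b\rfloor$. For $1\le b\le s$ define

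$$k_b(t)=\min\Big\{\nu,\ \Big\lceil\log_q\frac{\omega_b(t)}{\omega_{b-1}(t)}\Big\rceil\Big\}.$$

Since $\omega_0(t)=w_t$ and $\omega_s(t)\le1$,

$$\sum_{b=1}^sk_b(t)\le\log_q(1/w_t)+r.\tag{3}$$

Let $H(b,v,k)$ be the set of blocks $t[b]$ over all $t\in T$ of scale at least $b$ with $\lfloor t/B^b\rfloor=v$ and $k_b(t)=k$. Then $|H(b,v,k)|\le q^k$. This is trivial for $k=\nu$. For $k<\nu$, distinct members account for disjoint parts of the same sum $\omega_b$, and each part is at least a fraction $q^{-k}$ of that sum.

Write $A(k)=\lceil(k+\tau)/d\rceil$.

**Lemma 5.** There are linear maps $\psi_1,\dots,\psi_{A(\nu)}:\mathbb F_q^\nu\to\mathbb F_q^d$ such that $(\psi_1,\dots,\psi_{A(k)})$ is at most $q^\tau$-to-one on every $H(b,v,k)$.

*Proof.* We argue as in [10]. Choose the maps independently and uniformly. A fibre with more than $q^\tau$ points contains $\tau+1$ affinely independent points. Any fixed $\tau+1$ such points have a common image with probability $q^{-\tau dA(k)}\le q^{-\tau(k+\tau)}$. A given set therefore fails with probability at most

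$$q^{k(\tau+1)-\tau(k+\tau)}=q^{k-\tau^2}\le q^{-3r^4}.$$

At most $rM\le rq^{r^4}$ of the sets are nonempty, so some choice works for all of them. ∎

Fix these maps, and let $\psi_{i,1},\dots,\psi_{i,d}$ be the coordinates of $\psi_i$. Number the points in each fibre of each set. Let $\chi_b(t)\in[1,q^\tau]$ be the number given to $t[b]$ in the set $H(b,\lfloor t/B^b\rfloor,k_b(t))$. This gives the following.

**Property 1.** For a given $b$, the block $t[b]$ is determined by $\lfloor t/B^b\rfloor$, $k_b(t)$, $\chi_b(t)$ and the values $\psi_i(t[b])$ for $i\le A(k_b(t))$.

**Definition 5 (Label).** Let $x,y\ge0$ be integers such that $t=x+y\in T$ has scale $s$. The *label* $\operatorname{lab}(x,y)$ lists the following items for $b=1,\dots,s$.

1. For each digit position in block $b$: whether the digit of $x$ is below $q/2$, whether the digit of $y$ is below $q/2$, and the carry into that position in the addition $x+y$.
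2. The lowest digits of $x[b]$ and $y[b]$, and the numbers $k_b(t)$ and $\chi_b(t)$.
3. The *checks* $\psi_{i,e}(y[b])+\psi_{i,e+1}(x[b])$, for $1\le i\le A(k_b(t))$ and $1\le e\le d-1$.

Each item is written in a fixed number of bits, with $r+1$ bits for a member of $\mathbb F_q$. A 1 is then inserted after every $r$ bits.

The labels of a given scale form a prefix-free set, because the number of checks is determined by earlier items. A label has no run of more than $r$ zeros.

Items 1 and 2 take $O(r^4)$ bits in total. There are $O(r^4)$ checks, each of at most $\log q+1$ bits, so $O(r^4)$ ones are inserted. By (3), the number of checks is also at most $\frac{d-1}d\log_q(1/w_t)+O(r^3)$. Hence

$$|\operatorname{lab}(x,y)|\le\tfrac{d-1}d\log(1/w_t)+O(r^4).\tag{4}$$

For $1\le b\le r$ put $\rho_b=\lceil\log(8drB^b)\rceil$. These numbers are distinct and exceed $r$. A *$b$-run* is a maximal run of zeros of length exactly $\rho_b$. Positions in a word are the cut points between its bits, together with its two ends.

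**Construction 2.** For $t\in T$ of scale $s$ and $2\le x\le t/2$, put $y=t-x$. Consider the words of length $t$ of the form

$$\underbrace{1\,X\,1}_{x\text{ bits}}\ \underbrace{0^{\rho_s}\,1\,\operatorname{lab}(x,y)\,1\,Y\,1}_{y\text{ bits}},$$

where $X$ and $Y$ are binary strings. The displayed $s$-run is the *marker*, its starting position is the *anchor*, and $x,y$ are the *arms*. Such a word is *admissible* if, for every $b\in[1,r]$, no $b$-run other than the marker starts within distance $dB^b$ of an end of the word.

Since $t<B^s$, the marker is the only $s$-run of an admissible word. So the word determines its arms.

### C. The number of admissible words

**Lemma 6.** If $c$ is large enough, there are at least $n_{t-\Delta}$ admissible words of each length $t\in T$.

*Proof.* We have $\rho_s\le\log t+O(r^4)$. By (4), the number of bits outside $X$ and $Y$ is at most

$$f=\log t+\tfrac{d-1}d\log(1/w_t)+c_1r^4,$$

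where $c_1$ depends only on $d$. As $w_t\ge1/(4t^2)$ and $t\ge cr^4$, we have $f\le t/2$ for large $c$. So the marker and label have room for each of the at least $t/4$ values of $x$.

Fix $x$ and choose $X,Y$ uniformly. A $b$-run other than the marker lies inside $X$ or $Y$, and it has at most $4dB^b$ forbidden starting positions. The word is therefore inadmissible with probability at most $\sum_b4dB^b2^{-\rho_b}\le1/2$.

Using $w_t^{(d-1)/d}\ge\delta_t/2$, the number of admissible words is at least

$$\frac t8\,2^{t-f}\ge2^{t-c_1r^4-4}\,\delta_t=2^{\Delta-c_1r^4-4}\,n_{t-\Delta}\ge n_{t-\Delta}.\qquad∎$$

### D. Unique decodability

**Lemma 7.** The set of admissible words is $d$-decodable.

*Proof.* Take two parsings of one string into $d$ admissible words. We prove the following statement for $s=r,r-1,\dots,0$.

> $I(s)$: The words of scale greater than $s$ have the same set of anchors in the two parsings. Two such words with the same anchor have lengths $t,t'$ with $\lfloor t/B^s\rfloor=\lfloor t'/B^s\rfloor$.

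The statement $I(r)$ is vacuous, and $I(0)$ says that the parsings coincide. Assume $I(s)$ with $s\ge1$. Call two words, one from each parsing, *partners* if they have the same anchor in the string.

*Step 1: the anchors of scale $s$ coincide.* First, corresponding ends of partners of scale greater than $s$ are less than $dB^s$ apart. To see this, note that the position of an end is the total length of the words to its left. Among those words, the ones of scale greater than $s$ form some number $j$ of partner pairs, and the lengths in each pair differ by less than $B^s$. In each parsing there are at most $d-j$ others, each shorter than $B^s$.

Let $u$ be a word of scale $s$ in the first parsing. All words begin and end with 1, so the marker of $u$ is an $s$-run of some word $v'$ of the second parsing. Suppose it is not the marker of $v'$. By admissibility it starts more than $dB^s$ from both ends of $v'$. Then $v'$ has scale greater than $s$, and its partner $v$ contains the anchor of $u$ in its interior. This is impossible, as $u$ and $v$ are different words of the same parsing.

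By symmetry, the words of scale at least $s$ have the same anchors in both parsings. Partners have the same marker, hence the same scale, and hence the same label.

Number these pairs $1,\dots,m$ from the left, where $m\le d$. Denote their arms and lengths by $x_j,y_j,t_j$ and $x'_j,y'_j,t'_j$. We have $\lfloor t_j/B^s\rfloor=\lfloor t'_j/B^s\rfloor$ for all $j$, both sides being zero at scale $s$. To obtain $I(s-1)$ it remains to show that $t_j[s]=t'_j[s]$.

*Step 2: from distances to digits.* Put $y_0=y'_0=x_{m+1}=x'_{m+1}=0$, and regard the two ends of the string as anchors $0$ and $m+1$. The distance from anchor $j$ to anchor $j+1$ is $y_j+x_{j+1}$ plus the total length of some words of scale below $s$. That total is less than $dB^{s-1}$. With $g=(s-1)\nu$, it follows that

$$\big|(y_j-y'_j)+(x_{j+1}-x'_{j+1})\big|<dq^g\qquad(0\le j\le m).$$

Write the expression inside the absolute value as $\sum_i\gamma_iq^i$, where $\gamma_i$ is the same expression in the $i$-th digits. By item 1 of the labels, corresponding digits differ by at most $(q-1)/2$, so $|\gamma_i|\le q-1$. By item 2, $\gamma_g=0$.

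Thus $|\sum_{i\le g}\gamma_iq^i|<q^g$, and so $|\sum_{i>g}\gamma_iq^i|<(d+1)q^g\le q^{g+1}$. The last sum is a multiple of $q^{g+1}$, so it vanishes. Then $\gamma_i=0$ for every $i>g$, since the lowest nonzero one would be divisible by $q$.

Define $z_j=y_j[s]-y'_j[s]\in\mathbb F_q^\nu$. We have shown that

$$z_0=z_m=0,\qquad x_j[s]-x'_j[s]=-z_{j-1}\quad(1\le j\le m).\tag{5}$$

Partners have the same carries, so also

$$t_j[s]-t'_j[s]=z_j-z_{j-1}.\tag{6}$$

*Step 3: the shift register.* Let $A_j=A(k_s(t_j))=A(k_s(t'_j))$. We show by induction on $i$ that $\psi_i(z_j)=0$ for all $j$. Assume this for all smaller indices, and consider pair $j$.

- If $A_j<i$, then by (6) the blocks $t_j[s]$ and $t'_j[s]$ agree under $\psi_1,\dots,\psi_{A_j}$. By Property 1 they are equal, so $z_j=z_{j-1}$.
- If $A_j\ge i$, then the equality of the checks and (5) give $\psi_{i,e}(z_j)=\psi_{i,e+1}(z_{j-1})$ for $1\le e\le d-1$.

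So $\psi_i(z_0),\dots,\psi_i(z_m)$ are successive states of a register with $d$ cells. At each step the register either stays unchanged, or shifts by one cell and takes in a new symbol. By (5) it starts and ends in the zero state. There are at most $d$ shifts, so every symbol taken in is still present at the end, and is therefore zero. All the states are thus zero, which completes the induction on $i$.

Now (6) and Property 1 give $t_j[s]=t'_j[s]$ for all $j$. This proves $I(s-1)$. ∎

Lemmas 6 and 7 together prove Theorem 4.

## V. Upper Bounds on the Overhead

### A. The most probable entries

Rank the elements in each field by non-increasing probability, and identify an entry with its vector of ranks $(i_1,\dots,i_d)$. Sort the entries by non-increasing probability, breaking ties lexicographically. Let $D$ consist of the first $2^L$ entries, or of all entries if there are fewer.

Then $\Pr(D)=P^*(L)$, so it suffices to fit every entry of $D$. The set $D$ is closed under decreasing a coordinate, and hence $i_1\cdots i_d\le2^L$ on $D$.

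The *level* of rank $i$ is $\lfloor\log i\rfloor$. Level $a$ has at most $2^a$ ranks, and only the $\lambda=L+1$ levels $0,\dots,L$ can occur in $D$. For these levels define

$$m_{j,a}=2^{-L}\,\big|\{(i_1,\dots,i_d)\in D:\ 2^{a-1}<i_j\le2^a\}\big|,$$

so that $\sum_am_{j,a}\le1$.

**Lemma 8.** If an entry of $D$ has levels $a_1,\dots,a_d$, then for every $j$,

$$a_1+\dots+a_d\le L+1+\log m_{j,a_j}.$$

*Proof.* The set $D$ contains every rank vector with $2^{a_j-1}<i_j\le2^{a_j}$ and $i_l\le2^{a_l}$ for $l\ne j$. There are at least $2^{a_1+\dots+a_d-1}$ such vectors. ∎

In particular, we need codewords only for the pairs $(j,a)$ with $m_{j,a}>0$. Sums below run over these pairs.

### B. Any number of fields

**Theorem 9.** For $L\ge2$,

1. $R_{\rm pre}(L)\le(d-2)\lceil\log\lambda\rceil+3$;
2. $R_{\rm sh,pre}(L)\le(d-1)\log L+O(1)$;
3. $R_{\rm sh}(L)\le(d-2)\log L+O((\log L)^{4/5})$.

*Proof.* (1) Give level $a$ the length $a+\lceil\log(1/m_{1,a})\rceil$ in the first field, and the length $a+\lceil\log\lambda\rceil$ in fields $2,\dots,d-1$. Kraft's inequality holds in each of these fields.

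In the last field use the padding-invariant code of [1], which represents rank $i$ by the binary digits of $i-1$, least significant first. It gives level $a$ at most $a+1$ bits. Lemma 8 with $j=1$ yields the bound.

(2) For each pair $(j,a)$ reserve $2^a$ words of length $a+e_{j,a}$, one for each rank of that level in that field, where

$$e_{j,a}=\Big\lceil\log d+\tfrac1d\log\tfrac1{m_{j,a}}+\tfrac{d-1}d\log\lambda\Big\rceil .$$

By Hölder's inequality,

$$\sum_{j,a}2^{-e_{j,a}}\le\frac1d\sum_{j,a}m_{j,a}^{1/d}\lambda^{-(d-1)/d}\le1 .$$

So the reserved words can be chosen to form one prefix code. An element has up to $d$ reserved words, and we assign it a shortest one. Averaging Lemma 8 over $j$ shows that every entry of $D$ has total length at most $L+(d-1)\log\lambda+O(1)$.

(3) Reserve words in the same way, but with

$$e_{j,a}=\Big\lceil\log(2d^2)+\tfrac1d\log\tfrac1{m_{j,a}}+\tfrac{d-2}d\log\lambda\Big\rceil .$$

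All lengths are $O(L)$, because $m_{j,a}\ge2^{-L}$.

Let $n_\ell$ be the number of reserved words of length $\ell$. Then $n_\ell2^{-\ell}$ is the sum of $2^{-e_{j,a}}$ over the pairs with $a+e_{j,a}=\ell$. For a fixed $j$ these exponents are distinct, so the sum is at most $2d$ times its largest term. With $p=d/(d-1)$, Hölder's inequality gives

$$\sum_\ell(n_\ell2^{-\ell})^p\le(2d)^p\sum_{j,a}2^{-pe_{j,a}}\le d^{-p}\sum_{j,a}m_{j,a}^{1/(d-1)}\lambda^{-(d-2)/(d-1)}\le d^{1-p}\le1 .$$

Theorem 4 supplies a $d$-decodable set with these lengths increased by $\Delta=O((\log L)^{4/5})$. Again assign each element a shortest one of its words. The words end in 1, so the padding can be removed, and we obtain a shared scheme at any width. By Lemma 8, every entry of $D$ has total length at most $L+(d-2)\log\lambda+d\Delta+O(1)$. ∎

### C. Two fields

With two fields, two words longer than half the width never fit together. This allows a direct construction with constant overhead.

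**Theorem 10.** For $d=2$ and every $L\ge1$, $R_{\rm sh}(L)\le12$.

*Proof.* Put

$$h=\lceil L/2\rceil+4,\qquad W=2h+1,\qquad \varphi(i)=\max\{h+1,\lceil\log i\rceil+2\}.$$

Let $N_{j,i}$ be the number of entries of $D$ with rank $i$ in field $j$. For each $(j,i)$ with $N_{j,i}>0$ reserve one word:

- if $i\le2^{L/2}$, a *short* word of length $W-\varphi(N_{j,i})$, which lies in $[1,h]$;
- otherwise, a *long* word of length $\varphi(i)\ge h+1$.

Every entry of $D$ has a rank $i\le2^{L/2}$ in some field $j$, and its other rank is at most $N_{j,i}$. Whether the other word is short or long, the two lengths sum to at most $W$.

The Kraft sum of the short words is at most

$$\sum_{j=1}^{2}\ \sum_{i\le2^{L/2}}\big(2^{-h}+8N_{j,i}2^{-W}\big)\le\frac18+\frac1{32}<\frac14 .$$

At most $2^{\ell-1}$ long words have any given length $\ell$.

As in [11], choose distinct words in order of length, avoiding those that have an already chosen short word as a prefix or a suffix. This rule excludes less than half of the words of each length, so the choice is always possible. Assign each element a shortest one of its words, and append a 1 to every codeword. It is still true that no short codeword is a prefix or a suffix of another codeword.

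Use width $W+2\le L+12$. All of $D$ fits, and no pair of long codewords fits.

It remains to check that this is a scheme. After removing the padding, suppose $uv=u'v'$ for two fitting pairs with $|u|<|u'|$. Then $u$ is a proper prefix of $u'$, so $u$ is long, and hence so is $u'$. Also $v'$ is a proper suffix of $v$, so $v'$ is long. Then $(u',v')$ does not fit, a contradiction. ∎

This completes the proof of Theorem 1.

## VI. Zipf Distributions

The distribution of Construction 1 is highly skewed. We now show that the shared prefix condition also has an unbounded cost for Zipf distributions, the family used in the experiments of [1].

**Proposition 11.** Fix $\mu>1$. Let two fields have the same distribution $p_i\propto i^{-\mu}$ on $n\ge2^L$ elements, with $L$ large. Among schemes of width at most $L$:

1. some shared scheme fails with probability $O(L^{\mu}\,2^{-(\mu-1)L})$;
2. every shared prefix scheme fails with probability $\Omega(L^{2\mu-1}\,2^{-(\mu-1)L})$.

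The implied constants depend only on $\mu$.

*Proof.* (1) Put $X=2^{L-12}/L$. At most $X(1+\ln X)\le2^{L-12}$ entries have $i_1i_2\le X$. The other entries have total probability

$$O\Big(X^{1-\mu}+\sum_{i\le X}i^{-\mu}(X/i)^{1-\mu}\Big)=O(X^{1-\mu}\log X).$$

Apply Theorem 10 with $L-12$ in place of $L$.

(2) Call a level $a\in[0,L-1]$ *cheap* if at least half of its elements have codewords of length at most $a+\log L-6$. A cheap level contributes at least $32/L$ to the Kraft sum, so at most $L/32$ levels are cheap.

Put $K=\lceil L-2\log L+12\rceil$. For large $L$, at least $L/2$ pairs of levels $(a,b)$ have $a+b=K$ with neither level cheap. For each such pair, at least a quarter of its $2^K$ entries do not fit. Each of these entries has probability $\Omega(2^{-\mu K})$. The failure probability is thus $\Omega(L\,2^{-(\mu-1)K})$, as claimed. ∎

## VII. Conclusion

For every fixed number of independent fields, we found to first order the worst-case extra width needed by four classes of field-by-field schemes. Each field beyond the second costs $\log L$ bits. A shared dictionary costs another $\log L$ bits if its code is prefix, and only $o(\log L)$ bits otherwise.

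The results are asymptotic, and we have not optimized the constants for practical widths. The lower bounds concern the schemes of Definition 2, in which every entry that fits must be decodable. Two questions remain open: whether $\Delta$ in Theorem 4 can be bounded in terms of $d$ alone, and whether an optimal shared code without the prefix condition can be found efficiently.

## References

[1] O. Rottenstreich and Y. Cassuto, "Optimal compression for two-field entries in fixed-width memories," arXiv:1701.02900, 2017.

[2] O. Rottenstreich, A. Berman, Y. Cassuto, and I. Keslassy, "Compression for fixed-width memories," in *Proc. IEEE ISIT*, 2013.

[3] O. Rottenstreich, M. Radan, Y. Cassuto, I. Keslassy, C. Arad, T. Mizrahi, Y. Revah, and A. Hassidim, "Compressing forwarding tables for datacenter scalability," *IEEE J. Sel. Areas Commun.*, vol. 32, 2014.

[4] B. McMillan, "Two inequalities implied by unique decipherability," *IRE Trans. Inf. Theory*, vol. 2, pp. 115–116, 1956.

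[5] J. Karush, "A simple proof of an inequality of McMillan," *IRE Trans. Inf. Theory*, vol. 7, p. 118, 1961.

[6] N. Alon and A. Orlitsky, "A lower bound on the expected length of one-to-one codes," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[7] M. Dalai and R. Leonardi, "On unique decodability," arXiv:0809.1043, 2008.

[8] E. N. Gilbert, "Synchronization of binary messages," *IRE Trans. Inf. Theory*, vol. 6, 1960.

[9] N. G. de Bruijn, "A combinatorial problem," *Proc. Kon. Ned. Akad. Wetensch.*, vol. 49, 1946.

[10] V. V. Zyablov and M. S. Pinsker, "List concatenated decoding," *Probl. Inf. Transm.*, vol. 17, 1981.

[11] R. Ahlswede, B. Balkenhol, and L. Khachatrian, "Some properties of fix-free codes," in *Proc. 1st INTAS Int. Seminar on Coding Theory and Combinatorics*, 1996.

[12] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, vol. 32, 1946.
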